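# MD-NL: Learning the Target of Nonlinear Shrinkage for Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear shrinkage can be applied to the covariance matrix, to the correlation matrix, or to data whitened by any other target matrix. We show that the best target in a large family can be learned from the sample itself, by minimizing the determinant of the shrunken estimate. Consider centered elliptical data with $p/n\to c\in(0,\infty)\setminus\{1\}$ and a polynomially parametrized family of targets with $o(p^2/\log p)$ parameters. In scale-free Kullback–Leibler loss, the estimator asymptotically matches an oracle that knows the best target and the best eigenvalues and observes Gaussian data. No moments are required. For $c<1$ the dispersion matrix is arbitrary. For $c>1$ we assume a factor model whose residual part is comparable to the targets. We prove a matching minimax bound and show that, for well-conditioned linear families, the oracle is attainable exactly when the number of parameters is $o(p^2)$. We give no efficient global minimizer, but the guarantee also holds relative to any part of the family that is searched.

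## 1 Introduction

Estimating a $p\times p$ dispersion matrix from $n$ observations is difficult when the tails are heavy and $p$ is comparable to $n$. In elliptical models, the weights of Tyler (1987) take care of the tails. For the dimension, one usually chooses between structure and shrinkage. Structured estimators exploit, for example, sparsity (Bickel and Levina, 2008; Goes et al., 2020). Nonlinear shrinkage keeps the sample eigenvectors and corrects the eigenvalues (Stein, 1986; Ledoit and Péché, 2011; Ledoit and Wolf, 2012, 2022).

Hediger, Näf and Wolf (2022) joined Tyler's weights and nonlinear shrinkage in their estimator R-NL. Two of their findings motivate this paper. On financial data, the largest gain came from rescaling the variables before shrinking, a variant they call R-C-NL. In an autoregressive simulation design, both variants lost to a structured estimator. Thus the coordinates in which one shrinks matter. In general, one can whiten the data by a positive definite *target* $\Psi$, shrink, and transform back. The identity gives ordinary nonlinear shrinkage, the matrix of variances gives correlation-based shrinkage (Engle et al., 2019), and Ledoit and Wolf (2017) use a fitted factor model.

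This practice raises three questions. First, the shrinkage formula is derived for fixed coordinates, and it may fail once the target is optimized on the same data. Second, one needs a way to find the best target, even if no candidate is close to the truth. Third, it is unclear how many parameters can be spent on the target. We answer these questions for an estimator that we call minimum-determinant nonlinear shrinkage (MD-NL).

Section 1.1 summarizes the results and Section 2 gives an example. Section 3 defines the estimator and contains the proofs. Section 4 concludes.

### 1.1 Contributions

Let $H$ be the dispersion matrix and $L$ the scale-free Kullback–Leibler loss per coordinate. Let $\rho(\Psi,H)$ be the risk of an oracle that observes Gaussian data, shrinks with target $\Psi$, and chooses the eigenvalues knowing $H$. Suppose that $p/n\to c\in(0,\infty)\setminus\{1\}$, and let $\mathcal F$ be a polynomial family of targets with $k=o(n^2/\log n)$ parameters. Our main result, Theorem 2, states that with probability $1-O(1/n)$,

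$$L(\hat H,H)\le \inf_{\Psi\in\mathcal F}\rho(\Psi,H)+C\Big(\frac{(k+n)\log n}{n^2}\Big)^{1/24}.$$

The radial distribution is arbitrary. For $c<1$, nothing is assumed about $H$ or about the condition numbers of the targets. For $c>1$, we assume that $H$ is comparable to the targets once a factor component of any strength is removed. The exponent has not been optimized.

Under the same assumptions, Theorem 3 shows that $\rho(\Psi,H)$ cannot be improved in the minimax sense, even by an estimator that is told $\Psi$ and the spectrum of $\Psi^{-1}H$. MD-NL attains these bounds for all $\Psi\in\mathcal F$ at once. Theorem 4 shows that $k=o(p^2)$ is necessary and sufficient for well-conditioned linear families.

The closest theory concerns a single fixed target. Lin and Pan (2024) and Ding et al. (2024) obtain finer eigenvector results than ours, under regularity conditions on the population spectrum. Other papers treat one prescribed transformation of the data: factor preconditioning for $p\gg n$ (Chang et al., 2026), or normal scores and Tyler's estimator (Karamikabir and Arashi, 2026a,b). Lancewicki and Aladjem (2014) and Thornton (2026) form convex combinations with structured targets. We know of no earlier oracle inequality for optimizing the target of nonlinear shrinkage over a high-dimensional family.

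Several of our tools are borrowed. Benaych-Georges (2022) derives the Ledoit–Péché formula by Gaussian integration by parts. Bounding eigenvector overlaps through two resolvents follows Cipolloni et al. (2021) and Lin and Pan (2024). Determinants measure diagonality in Flury (1984). The additional work here is to control the error with probability $1-e^{-\delta n^2}$ on an event common to all targets, and to cover noncompact families. The paper is theoretical and reports no simulations.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $q$ | $\min(p,n)$ |
| $\mathcal F$, $k$ | family of targets and its dimension |
| $h$ | bandwidth |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | operator (or Euclidean) norm and Frobenius norm |
| $A^+$, $\preceq$ | pseudoinverse and Loewner order |
| $\lesssim$, $\asymp$ | one-sided and two-sided bounds up to constants |

## 2 Motivational Example

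Consider the one-factor model $H=\mathbf 1\mathbf 1^\top+\Psi_0$, where $\Psi_0$ is diagonal with half of its entries equal to 1 and half equal to 3. Proposition 1 below gives the following comparison.

| Target $\Psi$ | Eigenvalues of $\Psi^{-1}H$, with at most two exceptions | Oracle risk |
|---|---|---|
| $I$ (covariance) | $1$ and $3$ | bounded away from 0 |
| $\operatorname{diag}(H)$ (correlation) | $1/2$ and $3/4$ | bounded away from 0 |
| $\Psi_0$ | $1$ | tends to 0 |

Both customary choices are inconsistent, whereas another choice of units is consistent.

To see how the data can find these units, fix an orthonormal basis $\mathbf u_i$ and put $\Sigma=\Psi^{-1/2}H\Psi^{-1/2}$. The best estimate of $\Sigma$ that is diagonal in this basis has entries $\mathbf u_i^\top\Sigma\mathbf u_i$. Transformed back, it is a matrix $H^*$ with loss

$$\tfrac1p\log\det H^*-\tfrac1p\log\det H .$$

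The unknown second term is the same for every target. Hence the best oracle is the one with the smallest determinant, and it is natural to rank the feasible estimates in the same way. The danger is that a small determinant may reflect overfitting. Most of our analysis serves to exclude this.

## 3 Methodology

We observe

$$Y_j=r_jX_j,\qquad j=1,\dots,n,$$

where the $X_j$ are i.i.d. $N_p(0,H)$, $H$ is positive definite, and the $r_j$ are arbitrary positive random variables, which may depend on the $X_j$. Every centered elliptical sample with no atom at zero has this form. Since $H$ is identified only up to scale, we use the loss

$$L(G,H)=\log\frac{\operatorname{tr}(G^{-1}H)}p-\frac1p\log\det(G^{-1}H)=\frac2p\min_{\alpha>0}\mathrm{KL}\big(N(0,H)\,\|\,N(0,\alpha G)\big).$$

A family $\mathcal F$ of positive definite matrices has *dimension at most $k$* if there are at most $n^k$ polynomial maps $\Pi:\mathbb R^k\to\mathbb R^{p\times p}$, of degree at most $n^2$, such that every member of $\mathcal F$ is a positive multiple of some $\Pi(\theta)$. This covers diagonal, banded, Toeplitz, Kronecker and factor structures. It also covers their inverses, through the adjugate. Matrices with $l$ nonzero entries in unknown positions have $k=O(l)$, and so do their inverses.

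**Assumption 1.** We have $p/n\to c\in(0,\infty)$, and one of the following holds.

- **(A)** $c<1$.
- **(B)** $c>1$, and $H=H_0+H_1$, where $H_1\succeq0$ has rank at most $m:=\lfloor\min(n,p-n)/2\rfloor$ and $H_0/\kappa\preceq\Psi\preceq\kappa H_0$ for all $\Psi\in\mathcal F$, with $\kappa$ fixed.

Constants depend only on $c$ and $\kappa$. All statements hold for sufficiently large $n$, uniformly in $H$, $\mathcal F$ and the radii.

### 3.1 Minimum-Determinant Nonlinear Shrinkage

Let $S$ be positive semidefinite of rank $q$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and eigenvectors $\mathbf u_i$. Define

$$s(z)=1-\frac1n\sum_{j\le q}\frac{\lambda_j}{\lambda_j-z},\qquad \hat d_i=\frac{\lambda_i}{|s(\lambda_ie^{\mathrm ih})|^2}\quad(i\le q).$$

If $p>n$, put $\hat d_i=\hat d_0:=n^2/\big((p-n)\sum_{j\le n}\lambda_j^{-1}\big)$ for $i>n$. Set $\mathrm{NL}(S)=\sum_i\hat d_i\mathbf u_i\mathbf u_i^\top$. This is the Ledoit–Péché formula with a multiplicative bandwidth, a close relative of the quadratic-inverse shrinkage of Ledoit and Wolf (2022). We require

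$$h\to0,\qquad h^6\ge (k+n)\log n/n^2. \tag{1}$$

> **Algorithm 1: MD-NL**
>
> 1. Let $Y_j^0$ consist of the first $\lfloor q/2\rfloor$ coordinates of $Y_j$. Compute Tyler's estimator $T$ of $Y_1^0,\dots,Y_n^0$.
> 2. Form $\tilde S=\frac1n\sum_jY_jY_j^\top/(Y_j^{0\top}T^{-1}Y_j^0)$.
> 3. For $\Psi\in\mathcal F$, define $\hat H_\Psi=\Psi^{1/2}\,\mathrm{NL}(\Psi^{-1/2}\tilde S\Psi^{-1/2})\,\Psi^{1/2}$.
> 4. Choose $\hat\Psi$ minimizing $\frac1p\log\det\hat H_\Psi$ to within $h$. Return $\hat H=\hat H_{\hat\Psi}$.

The radii cancel in Step 2, and $\hat H_\Psi$ does not depend on the scale of $\Psi$. Using only some coordinates makes Tyler's estimator available for $p>n$ without regularization.

Let $\omega_j^2$ be proportional to $1/(X_j^{0\top}T^{-1}X_j^0)$, with average one. For standard Gaussian data whose dimension-to-sample ratio tends to a limit in $(0,1)$, Zhang et al. (2016, Lemma 2.2) prove that $P(\max_j|\omega_j^2-1|>\varepsilon)\le Cne^{-n\varepsilon^2/C}$ for all sufficiently small $\varepsilon$. The weights are affine invariant, so this holds for every $H$. With $\Omega=\operatorname{diag}(\omega_j)$ and $\xi=n^{-1/2}H^{-1/2}(X_1,\dots,X_n)$, we obtain

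$$\tilde S\propto H^{1/2}(\xi\Omega)(\xi\Omega)^\top H^{1/2},\qquad \|\Omega-I\|\lesssim\sqrt{\log n/n}\le h^3, \tag{2}$$

where the bound holds with probability at least $1-C/n$. The entries of $\xi$ are i.i.d. $N(0,1/n)$.

### 3.2 A Fixed Target

Put $\Sigma=H^{1/2}\Psi^{-1}H^{1/2}$, with eigenvalues $\tau_1\ge\dots\ge\tau_p$, and let

$$W=\xi\xi^\top,\qquad S=\Sigma^{1/2}W\Sigma^{1/2},\qquad D(\Sigma,\xi)=\frac1p\log\frac{\det\mathrm{NL}(S)}{\det\Sigma}.$$

We have $\Psi^{-1/2}H^{1/2}=O\Sigma^{1/2}$ for an orthogonal $O$. Therefore, with $\xi\Omega$ in place of $\xi$,

$$L(\hat H_\Psi,H)=L(\mathrm{NL}(S),\Sigma),\qquad \tfrac1p\log\det\hat H_\Psi=D+\zeta, \tag{3}$$

where the random number $\zeta$ does not depend on $\Psi$.

Let $d_i^*=\mathbf u_i^\top\Sigma\mathbf u_i$ for $i\le q$. For $i>q$, let $d_i^*=d_0^*$ be the average of $\mathbf u_j^\top\Sigma\mathbf u_j$ over $j>q$. For fixed $\Sigma$ the nonzero eigenvalues of $S$ are almost surely distinct. By the AM–GM inequality, $\Sigma^*=\sum_id_i^*\mathbf u_i\mathbf u_i^\top$ then minimizes $L(f(S),\Sigma)$ over all positive functions $f$. The oracle loss and risk are

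$$L^*=\frac1p\sum_{i\le p}\log d_i^*-\frac1p\log\det\Sigma,\qquad \rho(\Psi,H)=\rho(\Sigma)=\mathbb EL^*.$$

The risk depends only on the eigenvalues of $\Psi^{-1}H$.

Under (A), call every positive definite $\Sigma$ *admissible*, regard $\xi$ as a single block, and put $S_+=S$. Under (B), the matrix $\Sigma_0=H^{1/2}H_0^{-1}H^{1/2}$ is the identity plus a positive semidefinite matrix of rank at most $m$. Rotate so that the latter is supported on the first $m$ coordinates. Call $\Sigma$ admissible if $\Sigma_0/\kappa\preceq\Sigma\preceq\kappa\Sigma_0$, split $\xi$ into its first $m$ rows $\xi_1$ and the remaining rows $\xi_2$, and put $S_+=S+I$. In both cases every $\Psi\in\mathcal F$ gives an admissible $\Sigma$.

Let $\Theta(\xi)$ be the largest among the singular values of the blocks and their reciprocals, and put $\mathcal G_b=\{\xi:\Theta(\xi)\le b\}$. This set does not depend on the target. The aspect ratios of the blocks stay away from one. Hence we can fix $b$ with $P(\xi\notin\mathcal G_b)\le Ce^{-n/C}$, and each fixed moment of $\Theta$ is bounded (Davidson and Szarek, 2001; Chen and Dongarra, 2005).

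We work with the matrices

$$A=\xi^\top\Sigma\xi,\qquad V=\Sigma\xi A^+,\qquad M=V^\top V,\qquad N=\Sigma-VAV^\top .$$

Let $y_i$ be unit eigenvectors of $A$ with $\mathbf u_i=\Sigma^{1/2}\xi y_i/\sqrt{\lambda_i}$, and write $M_{ij}=y_i^\top My_j$ and $a_i=M_{ii}$. Unless indicated otherwise, sums run over $i,j\le q$. Then $\xi^\top V=AA^+$, $N\xi=0$, $d_i^*=\lambda_ia_i$ and, for $p>n$, $d_0^*=\operatorname{tr}N/(p-n)$. The spectral decomposition of $S$ gives

$$Q(z):=(W-z\Sigma^{-1})^{-1}=\Sigma^{1/2}(S-z)^{-1}\Sigma^{1/2}=VA(A-z)^{-1}V^\top-N/z. \tag{4}$$

Put $x_i=\log\lambda_i$, $t(x)=|s(e^{x+\mathrm ih})|$ and $t_i=t(x_i)$. For $\vartheta\in\{h,\pi\}$ define

$$g_\vartheta(u)=\frac1{1-e^{-u+\mathrm i\vartheta}},\qquad w_\vartheta(u)=\frac1{2\cosh u-2\cos\vartheta}.$$

Then $s(e^{x+\mathrm i\vartheta})=1-\frac1n\sum_jg_\vartheta(x_j-x)$. Moreover $|g_\vartheta|\lesssim h^{-1}$, $|g_\vartheta'|=w_\vartheta\lesssim h^{-2}$ and $\operatorname{Im}g_\vartheta=w_\vartheta\sin\vartheta$. It follows that

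$$t(x)\lesssim\frac1h,\qquad |t'(x)|\le\frac1n\sum_jw_h(x_j-x)\le\frac{2t(x)}h. \tag{5}$$

**Lemma 1.** *For admissible $\Sigma$, the following bounds hold with constants that are polynomial in $\Theta(\xi)$.*

*(a) $\|V\|+\|N\|\lesssim1$, and $S_+\asymp\Sigma$ in the Loewner order. For $i\le q$, $a_i\asymp1$ and $\lambda_i\asymp\tau_i$.*

*(b) Under (B), $\lambda_i\gtrsim1$ for $i\le n$, $\lambda_i\asymp1$ for $m<i\le n$, and $d_0^*\asymp\hat d_0\asymp1$.*

*(c) $t_i\gtrsim h$ for $i\le q$.*

*Proof.* From $\xi^\top Vy_i=y_i$ we get $a_i\ge\|\xi\|^{-2}$. Under (A), $V=W^{-1}\xi$, $N=0$ and $S\asymp\Sigma$, which proves (a).

Under (B), $A\succeq\xi_2^\top\xi_2/\kappa\gtrsim I$. For a unit vector $v=(v_1,v_2)$ and any $y$,

$$(v-\xi y)^\top\Sigma(v-\xi y)=v^\top Nv+(y-V^\top v)^\top A(y-V^\top v).$$

Take $y=\xi_1^+v_1$. Then $\|y\|\lesssim1$ and the first block of $v-\xi y$ vanishes, so the left side is bounded. Since $N\succeq0$, this bounds $N$ and $V$. Now (4) at $z=-1$ gives $\Sigma\lesssim S+I$. The reverse bound follows from $S\preceq\|\xi\|^2\Sigma$ and $\Sigma\succeq I/\kappa$. Since $\tau_i\asymp1$ for $i>m$, the rest of (a) and (b) follows.

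Finally, $-s(z)/z=\frac1n\operatorname{tr}(A-z)^{-1}$. Taking imaginary parts at $z=\lambda_ie^{\mathrm ih}$ gives $t_i\ge\frac{\sin h}n\sum_\lambda\lambda_i^2/(\lambda+\lambda_i)^2$, where $\lambda$ runs over all $n$ eigenvalues of $A$. A fixed fraction of them are zero under (A), and are $\lesssim\lambda_i$ under (B). This proves (c). ∎

The shrinkage formula asserts that $a_i\approx t_i^{-2}$. Individual eigenvectors are unstable, so we measure the error by a smoothed quantity. Fix a smooth $\psi:\mathbb R\to\mathbb R$ with $-\psi'\asymp1$, such that $\psi(t)=t^{-2}$ on a compact interval containing all values of $a_i^{-1/2}$ that occur on $\mathcal G_{2b}$. With $\chi(u)=e^{-u^2/(2h^2)}$, let

$$\Phi(\Sigma,\xi)=\Big[\frac1p\sum_{i,j}\big(\chi(x_i-x_j)M_{ij}-\psi(t_i)\delta_{ij}\big)^2\Big]^{1/2}+\Big|\log\frac{d_0^*}{\hat d_0}\Big|.$$

The last term is omitted under (A). The value of $\Phi$ does not depend on the choice of eigenvectors.

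**Lemma 2.** *For admissible $\Sigma$ and $\xi\in\mathcal G_{2b}$,*

$$|L^*-D|+|L(\mathrm{NL}(S),\Sigma)-D|\lesssim\Phi\log(1/h)+\Phi^2 .$$

*Proof.* Let $\ell_i=\log(d_i^*/\hat d_i)$ for $i\le p$. Then $L^*-D$ is the mean of the $\ell_i$. The difference $L(\mathrm{NL}(S),\Sigma)-D$ is the logarithm of the mean of the $e^{\ell_i}$, so it lies between the means of $\ell_i$ and of $e^{\ell_i}-1$.

For $i\le q$ put $e_i=|t_i-a_i^{-1/2}|\asymp|\psi(t_i)-a_i|$, so that $\sum_ie_i^2\lesssim p\Phi^2$. Since $e^{\ell_i}=a_it_i^2$ and $t_i\gtrsim h$, we have $|\ell_i|\lesssim e_i\log(1/h)$ and $|e^{\ell_i}-1|\lesssim e_i+e_i^2$. For $i>q$ both quantities are $\lesssim\Phi$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 3.** *For admissible $\Sigma$, the functions $\Phi(\Sigma,\cdot)$ and $D(\Sigma,\cdot)$ are Lipschitz on $\mathcal G_{2b}$ in Frobenius norm, with constant $Ch^{-2}n^{-1/2}$.*

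*Proof.* We first join $\xi,\xi'\in\mathcal G_{2b}$ by a piecewise analytic path in $\mathcal G_{2b}$ of length $\lesssim\|\xi-\xi'\|_F$. Treat each block separately, transposed if necessary so that it has fewer rows than columns. Write it as $PU$, with $P$ positive definite and $UU^\top=I$. Both factors are Lipschitz functions of the block, and we interpolate $P$ linearly.

Complete $U$ and $U'$ to orthogonal matrices, aligning the complements by their principal angles. This gives an orthogonal $R$ with $U'=UR$ and $\|R-I\|_F\lesssim\|U-U'\|_F$. If $\det R=-1$, then $\|R-I\|_F\ge2$, and changing the sign of one complementary row at most doubles this norm. We may thus write $R=e^K$ with $K$ skew-symmetric and $\|K\|_F\le\frac\pi2\|R-I\|_F$, and follow $Ue^{vK}$ for $0\le v\le1$.

Dots denote derivatives along the path, on which eigenvalues and eigenvectors can be chosen piecewise analytic. We have $\dot A=F^\top A+AF$ with $F=V^\top\dot\xi$. Under (A), $V=W^{-1}\xi$. Under (B),

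$$\dot V=N\dot\xi A^{-1}-V\dot\xi^\top V,\qquad \dot N=-N\dot\xi V^\top-V\dot\xi^\top N. \tag{6}$$

In either case $\|F\|_F+\|\dot M\|_F+\|\dot N\|_F\lesssim\|\dot\xi\|_F$. Regarding $\Phi$ and $D$ as functions of $(A,M,N)$, it remains to show that

$$|\dot\Phi|+|\dot D|\lesssim h^{-2}n^{-1/2}\big(\|F\|_F+\|\dot M\|_F+\|\dot N\|_F\big). \tag{7}$$

Note that $\dot x_i=2F_{ii}$ in the eigenbasis of $A$. For a fixed function $f$, put $f[A]=\sum_if(x_i)y_iy_i^\top$. Its derivative has entries

$$\frac{f(x_i)-f(x_j)}{\lambda_i-\lambda_j}\,(\lambda_iF_{ij}+\lambda_jF_{ji}),$$

with the usual limit at equal eigenvalues and with $f=0$ on the kernel. Since $\coth(u/2)\le1+2/u$ for $u>0$, its Frobenius norm is $\lesssim(\|f\|_\infty+\|f'\|_\infty)\|F\|_F$.

The matrix with entries $\chi(x_i-x_j)M_{ij}$ is the average of $f_\nu[A]\,M\,f_\nu[A]^*$ over $\nu\sim N(0,h^{-2})$, where $f_\nu(x)=e^{\mathrm i\nu x}$. Its derivative therefore has norm $\lesssim h^{-1}\|F\|_F+\|\dot M\|_F$.

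If the function $t$ is held fixed, (5) bounds the derivative of $(\psi\circ t)[A]$ by $Ch^{-2}\|F\|_F$. The function $t$ also moves. At a fixed argument $x$, (5) and Cauchy–Schwarz give

$$|\dot t(x)|\le\frac1n\sum_jw_h(x_j-x)|\dot x_j|\lesssim\Big(\frac{t(x)}{nh^3}\Big)^{1/2}\|F\|_F .$$

At $x=x_i$ we have $h\lesssim t\lesssim1/h$, so both $|\dot t|$ and $|\dot t|/t$ are $\lesssim h^{-2}n^{-1/2}\|F\|_F$. Hence the total derivatives of $(\psi\circ t)[A]$ and of the vector $(\log t_i)$ have norm $\lesssim h^{-2}\|F\|_F$. By Lemma 1(b), the derivatives of $\log\hat d_0$ and $\log d_0^*$ are $\lesssim n^{-1/2}(\|F\|_F+\|\dot N\|_F)$. This proves (7). ∎

**Lemma 4.** *If $h\ge n^{-1/6}$ and $\Sigma$ is admissible, then $\mathbb E[\Phi\,1_{\mathcal G_b}]\lesssim(h\log(1/h))^{1/3}$.*

*Proof.* Let $J$ be the set of points within distance $C_0$ of some $\log\tau_i$, $i\le q$. By Lemma 1 we can choose $C_0$ so that, on $\mathcal G_b$, the set $J$ contains every interval $[x_i-1,x_i+1]$. Its measure is $\lesssim n$, and under (B) we have $e^x\gtrsim1$ on $J$. All quantities below are bounded by polynomials in $n$ and $\Theta$. The complement of $\mathcal G_b$ thus contributes an exponentially small amount to each expectation, which we absorb in the error terms.

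*Step 1: integration by parts.* Fix $x\in J$ and $\vartheta\in\{h,\pi\}$, and let $z=e^{x+\mathrm i\vartheta}$. Write $g_i=g_\vartheta(x_i-x)$, $w_i=w_\vartheta(x_i-x)$ and $\mu=\mathbb E\sum_iw_i$. Then

$$1\lesssim\mu\lesssim n/h^2,\qquad \int_J\mu\,dx\lesssim n/h .$$

We have $s=1-\frac1n\operatorname{tr}(QW)$, and we put $\tilde s=1+\frac1n\operatorname{tr}Q$. Let $Z$ be either $Z_1=e^xQ\Sigma^{-1}\bar Q$ or $Z_2=Q\bar Q$. Then $dQ=-Q\,dW\,Q$ and $dZ=-Q\,dW\,Z-Z\,dW\,\bar Q$. Gaussian integration by parts in $\operatorname{tr}(\xi^\top Q\xi)$ and $\operatorname{tr}(\xi^\top Z\xi)$ gives

$$\mathbb E[\tilde ss]=1+\frac{\mathbb E\operatorname{tr}(Q^2W)}{n^2},\qquad \mathbb E[\tilde s\operatorname{tr}(ZW)]=\mathbb E[\bar s\operatorname{tr}Z]-R_Z,$$

where $R_Z=\frac1n\mathbb E\operatorname{tr}((Q+\bar Q)ZW)$.

As in (4), $Z_1=\sum_iw_iVy_iy_i^\top V^\top+e^{-x}N$. Thus $\|Q\|\lesssim h^{-1}$ and $\|Z\|\lesssim h^{-2}$. By the Poincaré inequality $\operatorname{Var}f\le\frac1n\mathbb E\|\nabla f\|_F^2$, the standard deviations of $s$ and $\tilde s$ are $\lesssim(nh^2)^{-1}$, and those of $\operatorname{tr}Z$ and $\operatorname{tr}(ZW)$ are $\lesssim h^{-3}$. Also $|\operatorname{tr}(Q^2W)|\lesssim\sum_i|g_i|^2\lesssim n+\sum_iw_i$. Put $\sigma=\mathbb Es$. Factoring the expectations and multiplying the second identity by $\sigma$ yields

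$$(1+\eta)\,\mathbb E\operatorname{tr}(ZW)=|\sigma|^2\,\mathbb E\operatorname{tr}Z+O\Big(|\sigma|\Big(\frac1{nh^5}+|R_Z|\Big)\Big),\qquad|\eta|\lesssim\frac{n+\mu}{n^2}. \tag{8}$$

*Step 2: first moments.* We have $\operatorname{tr}(Z_1W)=\sum_iw_i$ and $\operatorname{tr}Z_1=\sum_ia_iw_i+e^{-x}\operatorname{tr}N$. Under (B), Lemma 1 gives $e^{-x}\operatorname{tr}N\lesssim ne^{-x}\lesssim\sum_{i>m}w_i$. So in both cases $\mathbb E\operatorname{tr}Z_1\asymp\mu$ and $|R_{Z_1}|\lesssim\mu/(nh)$. Dividing (8) by $\mu$ shows that $|\sigma|\asymp1$.

Define the deterministic function $\varphi_\vartheta(x)=|\sigma|^{-2}\asymp1$. The term involving $N$ has integral $O(n)$ over $J$, so (8) gives

$$\int_J\Big|\mathbb E\sum_i(a_i-\varphi_\vartheta)w_i\Big|\,dx\lesssim n. \tag{9}$$

*Step 3: second moments.* Put $\epsilon=g_h-g_\pi$ and $\gamma(u)=1/(u-\mathrm ih)$. Expanding for $|u|\le1$ and using exponential decay for $|u|\ge1$, we find

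$$0<g_\pi<1,\quad\|\epsilon\|_{L^1}\lesssim\log\frac1h,\quad|\epsilon(u)-\gamma(u)|\lesssim\frac1{1+|u|},\quad\big\|w_h-|\gamma|^2\big\|_{L^1}\lesssim1. \tag{10}$$

By (4), $\operatorname{tr}(Z_2W)=\sum_ia_i|g_i|^2$. Also $\operatorname{tr}Z_2=\sum_{i,j}M_{ij}^2g_i\bar g_j$, apart from a term $O(e^{-x}(n+\sum_i|g_i|))$ under (B), whose integral over $J$ is $O(n\log(1/h))$. Hölder's inequality for Schatten norms gives

$$|R_{Z_2}|\lesssim\frac1n\,\mathbb E\Big(n+\sum_i|g_i|^3\Big)\lesssim1+\frac\mu{nh}.$$

Moreover $|\eta|\,\mathbb E\operatorname{tr}(Z_2W)\lesssim(n+\mu)^2/n^2\lesssim1+\mu/(nh^2)$. For both angles, (8) therefore implies

$$\mathbb E\int_J\Big(\sum_{i,j}M_{ij}^2g_i\bar g_j-\varphi_\vartheta\sum_ia_i|g_i|^2\Big)dx=O\big(n\log(1/h)\big). \tag{11}$$

We subtract (11) for $\vartheta=\pi$ from (11) for $\vartheta=h$, which cancels the contribution of distant eigenvalues. Write $\gamma_i=\gamma(x_i-x)$. By (10), uniformly in $i$ and $j$,

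$$\int_{\mathbb R}\big|g_h(x_i-x)\bar g_h(x_j-x)-g_\pi(x_i-x)g_\pi(x_j-x)-\gamma_i\bar\gamma_j\big|\,dx\lesssim\log\frac1h .$$

In addition, $\int_J|\varphi_h-\varphi_\pi|\,dx\lesssim\|\epsilon\|_{L^1}$ and $\sum_{i,j}M_{ij}^2\lesssim n$. Hence, with $\varphi=\varphi_h$,

$$\mathbb E\int_J\sum_{i,j}M_{ij}^2\gamma_i\bar\gamma_j\,dx=\mathbb E\int_J\varphi\sum_ia_i|\gamma_i|^2dx+O\big(n\log(1/h)\big).$$

On $\mathcal G_b$ we have $\int_{J^c}|\gamma_i\gamma_j|\le2$, so the integral on the left can be extended to $\mathbb R$. By residues,

$$\operatorname{Re}\int_{\mathbb R}\gamma_i\bar\gamma_j\,dx=\frac\pi hK_{ij},\qquad K_{ij}=\frac{4h^2}{(x_i-x_j)^2+4h^2}.$$

Let $P_i=\frac h\pi|\gamma_i|^2$, which is a probability density in $x$. By the last two displays, (9) and (10), the three numbers

$$\mathbb E\sum_{i,j}K_{ij}M_{ij}^2,\qquad\mathbb E\sum_i\int_J\varphi a_iP_i\,dx,\qquad\mathbb E\sum_i\int_J\varphi^2P_i\,dx$$

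agree up to $O(nh\log(1/h))$. Take the first, minus twice the second, plus the third. Since $K_{ii}=1\ge\int_JP_i$,

$$\mathbb E\Big[\sum_{i\ne j}K_{ij}M_{ij}^2+\sum_i\int_J(a_i-\varphi)^2P_i\,dx\Big]\lesssim nh\log\frac1h. \tag{12}$$

*Step 4: from averages to points.* Since $\chi(x_i-x_j)^2\le K_{ij}$, (12) controls the off-diagonal part of $\Phi$. For the diagonal part, note that $|a_i-\varphi|\asymp|a_i^{-1/2}-|\sigma||$ on $\mathcal G_b$, and that

$$\mathbb E\sum_i\int_J|s-\sigma|^2P_i\,dx\lesssim\frac nh\cdot\frac n{n^2h^4}\le nh .$$

Thus $I_i=\int_J(t(x)-a_i^{-1/2})^2P_i\,dx$ satisfies $\mathbb E[1_{\mathcal G_b}\sum_iI_i]\lesssim nh\log(1/h)$.

Let $e_i=|t_i-a_i^{-1/2}|$. By (5), $|(\log t)'|\le2/h$. So $|t(x)-t_i|\le e_i/2$ whenever $|x-x_i|\le h\min(e_i,1)/C$. It follows that $I_i\gtrsim e_i^2\min(e_i,1)$, and hence $e_i^2\lesssim I_i+I_i^{2/3}$. Jensen's inequality gives $\mathbb E[1_{\mathcal G_b}\frac1p\sum_ie_i^2]\lesssim(h\log(1/h))^{2/3}$.

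*Step 5: the null space.* Under (B), $d_0^*/\hat d_0=n^{-2}\operatorname{tr}N\operatorname{tr}A^{-1}$. The map $\xi\mapsto V$ is smooth outside an algebraic set of codimension at least two, and it and its derivative have bounded moments. We may therefore integrate by parts in $\operatorname{tr}(\xi^\top V)=n$. By (6),

$$n^2=\mathbb E[\operatorname{tr}N\operatorname{tr}A^{-1}-\operatorname{tr}M].$$

So $d_0^*/\hat d_0$ has mean $1+O(1/n)$. By (6) and the Poincaré inequality, its standard deviation is $O(1/n)$. Together with Lemma 1(b), this bounds the last term of $\Phi$. ∎

### 3.3 Learning the Target

The family $\mathcal F$ need not be compact. Nevertheless, as far as $\Phi$ and $D$ are concerned, it can be replaced by a finite set.

**Lemma 5.** *Suppose that Assumption 1 and (1) hold and that $\mathcal F$ has dimension at most $k$. There is a deterministic set $\mathcal N$ of admissible matrices, with $\log|\mathcal N|\lesssim h^6n^2$, such that every $\Sigma$ arising from $\mathcal F$ has a representative $\Sigma'\in\mathcal N$ satisfying*

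$$|\Phi(\Sigma,\xi)-\Phi(\Sigma',\xi)|+|D(\Sigma,\xi)-D(\Sigma',\xi)|\lesssim h\qquad\text{for all }\xi\in\mathcal G_b. \tag{13}$$

*Proof. Step 1: nearby logarithms.* We show that (13) holds for admissible matrices with $\|\log\Sigma-\log\Sigma'\|\le h^3$. Let $\Lambda$ move linearly from $\log\Sigma$ to $\log\Sigma'$ in unit time. The derivative of $e^\Lambda$ is $Ee^\Lambda+e^\Lambda E$, where in the eigenbasis of $\Lambda$,

$$E_{ij}=\dot\Lambda_{ij}\,\frac{\tanh(u/2)}u,\qquad u=\Lambda_{ii}-\Lambda_{jj}.$$

The function $\tanh(u/2)/u=\int_0^{1/2}\operatorname{sech}^2(vu)\,dv$ is positive definite and equals $1/2$ at zero. Schur's bound for entrywise products gives $\|E\|\le h^3/2$. Solving $\dot\Gamma=\Gamma E$ from $\Gamma=I$, we obtain $\Sigma'=\Gamma^\top\Sigma\Gamma$ with $\|\Gamma-I\|\le h^3$.

The pairs $(\Sigma',\xi)$ and $(\Sigma,\Gamma\xi)$ have the same $A$, and their other matrices are related by $V'=\Gamma^\top V$ and $N'=\Gamma^\top N\Gamma$. Their values of $\Phi$ and $D$ thus differ by $O(h^3)$. Since $\Gamma\xi\in\mathcal G_{2b}$ and $\|\Gamma\xi-\xi\|_F\lesssim h^3\sqrt n$, Lemma 3 gives (13).

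*Step 2: large gaps.* Assume (A). Let $\Sigma^\flat$ have the eigenvectors of $\Sigma$, smallest eigenvalue one, and consecutive eigenvalue ratios $\min(\tau_i/\tau_{i+1},n^{10})$. We show that (13) holds with $\Sigma'=\Sigma^\flat$. Recall that $N=0$ and that $M$ does not depend on $\Sigma$.

Work in the eigenbasis of $\Sigma$, and divide the coordinates into groups at the ratios exceeding $n^{10}$. Gram–Schmidt orthogonalization of the groups of rows gives $\xi=R\xi_\circ$. Here $R$ is block lower triangular with identity diagonal blocks, and rows of $\xi_\circ$ in different groups are orthogonal. The diagonal blocks of $\xi_\circ\xi_\circ^\top$ are Schur complements in principal submatrices of $W$. They are therefore $\asymp I$, and $\|R\|\lesssim1$. It follows that $\|\Sigma^{1/2}R\Sigma^{-1/2}-I\|\lesssim n^{-4}$. Hence $A$ and $A_\circ=\xi_\circ^\top\Sigma\xi_\circ$ agree up to a factor $1+O(n^{-4})$ in the Loewner order.

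On the segment between them, $\dot A=FA+AF$ with $F_{ij}=\dot A_{ij}/(\lambda_i+\lambda_j)$ on their common range, so $\|F\|_F\lesssim n^{-3}$. The proof of (7) applies, because $M$ is fixed and bounded and the rank stays $p$. Replacing $A$ by $A_\circ$ thus changes $\Phi$ and $D$ by $O(1/n)$. The same holds for $\Sigma^\flat$.

Now $A_\circ$ and $A_\circ^\flat$ are orthogonal direct sums over the groups, and corresponding summands are proportional. They have the same eigenvectors, and the same differences $x_i-x_j$ within each group. Across groups, for both matrices, $\chi(x_i-x_j)=O(n^{-10})$ and $g_h(x_j-x_i)$ is within $O(n^{-10})$ of the same limit, 0 or 1. For both, $pD=\log\det(\xi_\circ\xi_\circ^\top)-2\sum_i\log t_i$. Their values of $\Phi$ and $D$ therefore differ by $O(1/n)$.

*Step 3: counting.* Under (A), put $\Lambda=\log\Sigma^\flat$ and $\Lambda_0=0$. Under (B), put $\Lambda=\log\Sigma$ and $\Lambda_0=\log\Sigma_0$. Then $\|\Lambda-\Lambda_0\|\le n^2$, by construction in the first case and by operator monotonicity of the logarithm in the second.

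Let $\Psi$ be a multiple of $\Pi(\theta)$. Then $\Lambda$ is a function of the matrix $B(\theta)=H^{-1/2}\Pi(\theta)H^{-1/2}$, so by interpolation

$$\Lambda=\sum_{j=0}^{p-1}\alpha_jB(\theta)^j\qquad\text{for some }\alpha\in\mathbb R^p .$$

Each entry on the right is a polynomial of degree at most $pn^2$ in the $k+p$ variables $(\theta,\alpha)$.

Partition $[-n^2,n^2]^{p\times p}$ by a grid of mesh $n^{-2}$. The cell containing $\Lambda-\Lambda_0$ is determined by the signs of $p^2(2n^4+1)$ such polynomials. A collection of $\nu\ge l$ polynomials of degree at most $d$ in $l$ variables realizes at most $(Cd\nu/l)^l$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Counting all maps $\Pi$, at most $\exp(C(k+n)\log n)$ cells are occupied. Let $\mathcal N$ contain one of the matrices $e^\Lambda$ from each occupied cell. Two matrices in the same cell differ by at most $p/n^2\le h^3$ in norm, so Steps 1 and 2 give (13). ∎

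We can now show that, for all targets simultaneously, the estimate performs like the oracle and its determinant reveals its loss.

**Theorem 1.** *Suppose that Assumption 1 and (1) hold and that $\mathcal F$ has dimension at most $k$. With probability at least $1-C/n$, for every $\Psi\in\mathcal F$,*

$$\big|L(\hat H_\Psi,H)-\rho(\Psi,H)\big|+\Big|\frac1p\log\det\hat H_\Psi-\zeta-\rho(\Psi,H)\Big|\le Ch^{1/4},$$

*where $\zeta$ does not depend on $\Psi$.*

*Proof.* Fix an admissible $\Sigma$, and extend $\Phi$ and $D$ from $\mathcal G_b$ to $\mathbb R^{p\times n}$ with the Lipschitz constant of Lemma 3. By Gaussian concentration, each differs from its median by more than $C_1h$ with probability at most $2\exp(-C_1^2h^6n^2/C)$.

By Lemma 4, the median of $\Phi$ is $\lesssim(h\log(1/h))^{1/3}$. Lemma 2 then shows that $L^*$ is within $O(h^{1/4})$ of the median of $D$, except with probability $O(e^{-n/C})$. Lemma 1 gives $0\le L^*\le L(S_+,\Sigma)\lesssim1+\log\Theta$. Taking expectations, the median of $D$ is within $O(h^{1/4})$ of $\rho(\Sigma)$. Consequently,

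$$\Phi(\Sigma,\xi)\lesssim(h\log(1/h))^{1/3},\qquad|D(\Sigma,\xi)-\rho(\Sigma)|\lesssim h^{1/4} \tag{14}$$

for all $\xi\in\mathcal G_b$ outside a set of probability at most $4\exp(-C_1^2h^6n^2/C)$.

Take $C_1$ large. A union bound gives (14) for all members of $\mathcal N$, with probability $1-O(e^{-n/C})$. If $\Sigma'$ represents $\Sigma$, there is some $\xi\in\mathcal G_b$ at which (14) holds for both. By (13), $|\rho(\Sigma)-\rho(\Sigma')|\lesssim h^{1/4}$. Using (13) again, (14) extends from $\mathcal N$ to every target in $\mathcal F$.

On the event in (2), $\xi\Omega\in\mathcal G_{2b}$ and $\|\xi\Omega-\xi\|_F\lesssim h^3\sqrt n$. By Lemma 3, (14) remains true with $\xi\Omega$ in place of $\xi$. Lemma 2 and (3) complete the proof. ∎

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-C/n$, MD-NL satisfies*

$$L(\hat H,H)\le\inf_{\Psi\in\mathcal F}\rho(\Psi,H)+Ch^{1/4}.$$

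*If Step 4 of Algorithm 1 is restricted to a nonempty subset $\mathcal C\subset\mathcal F$, which may depend on the data in any way, the same bound holds with the infimum over $\mathcal C$.*

*Proof.* On the event of Theorem 1, for every $\Psi\in\mathcal C$,

$$L(\hat H_{\hat\Psi},H)\le\tfrac1p\log\det\hat H_{\hat\Psi}-\zeta+Ch^{1/4}\le\tfrac1p\log\det\hat H_\Psi-\zeta+h+Ch^{1/4}\le\rho(\Psi,H)+h+2Ch^{1/4}.\qquad∎$$

Equality in (1) gives the bound in Section 1.1. Each evaluation of the criterion needs $O(p^3)$ operations, and $\mathcal C$ may be the set of points visited by a local search. Such a search is asymptotically never worse than its starting point, and any decrease it achieves in $\frac1p\log\det\hat H_\Psi$ is a decrease in loss, up to $O(h^{1/4})$.

For $p>n$, the criterion does need a restriction on the targets. Take $\Psi^{-1}=I+\alpha vv^\top$, with $v$ a unit vector orthogonal to all observations. As $\alpha\to\infty$, the determinant of $\hat H_\Psi$ tends to zero while its loss tends to infinity.

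### 3.4 Optimality

The oracle was defined within a class of shrinkage estimators. We now compare it with arbitrary estimators. Let $\mathcal O(\Psi,H)$ be the set of positive definite $H'$ for which $\Psi^{-1}H'$ and $\Psi^{-1}H$ have the same eigenvalues. Because Theorem 2 is a bound in probability, we use the truncated risk $\mathcal R(G,H)=\mathbb E_H\min\{L(G,H),L_0\}$.

**Theorem 3.** *Under the assumptions of Theorem 1, let $L_0$ be a sufficiently large constant, on which $C$ may depend. For every $\Psi\in\mathcal F$,*

$$\rho(\Psi,H)-\frac Cn\le\inf_G\sup_{H'\in\mathcal O(\Psi,H)}\mathcal R(G,H')\le\sup_{H'\in\mathcal O(\Psi,H)}\mathcal R(\hat H,H')\le\rho(\Psi,H)+Ch^{1/4}.$$

*The infimum is over all, possibly randomized, estimators that observe the Gaussian vectors $X_1,\dots,X_n$ and know the set $\mathcal O(\Psi,H)$.*

*Proof.* The function $\rho(\Psi,\cdot)$ is constant on $\mathcal O(\Psi,H)$. Under (B), every member of this set satisfies (B) with $\kappa^3$ in place of $\kappa$. So the last inequality follows from Theorem 2. The middle one holds because $\hat H$ depends only on the $X_j$.

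For the first, change coordinates so that $\Psi=I$, and let $H'=OHO^\top$ with $O$ Haar distributed. Let $S$ be the sample covariance matrix, and let $\mathcal K$ be the group of orthogonal matrices that commute with it. The posterior density of $O$ is proportional to $\exp(-\frac n2\operatorname{tr}(SOH^{-1}O^\top))$. Hence the posterior law of $H'$ is invariant under conjugation by $\mathcal K$.

The map $G\mapsto L(G,H')$ is convex along the geodesics $Be^{v\Lambda}B^\top$ of the positive definite cone, because there it is a log-sum-exp function plus an affine function of $v$. This cone is a complete space of global nonpositive curvature. Compactly supported measures on it have unique barycenters, for which Jensen's inequality holds (Sturm, 2003). Let $\bar G$ be the barycenter of $R^\top GR$, with $R$ Haar distributed on $\mathcal K$. Then

$$\mathbb E[L(G,H')\mid X]=\mathbb E\Big[\int_{\mathcal K}L(R^\top GR,H')\,dR\,\Big|\,X\Big]\ge\mathbb E[L(\bar G,H')\mid X].$$

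By uniqueness, $\bar G$ commutes with $\mathcal K$, so it is a function $f(S)$. Its loss is at least $L^*$. Thus every estimator has average untruncated risk at least $\rho(\Psi,H)$.

It remains to handle the truncation. By Lemma 1, $|L(G,H')-L(G,S_+)|\lesssim1+\log\Theta$ for all $G$. Let the constant $\beta$ bound this difference on $\mathcal G_b$. Put $G'=G$ if $L(G,S_+)\le2\beta$, and $G'=S_+$ otherwise. On $\mathcal G_b$ we have $L(G',H')\le\min\{L(G,H'),3\beta\}$, and elsewhere $L(G',H')\lesssim1+\log\Theta$. Applying the untruncated bound to $G'$ proves the claim for $L_0\ge3\beta$. ∎

A rotation-equivariant function of the $X_j$ has constant risk on $\mathcal O(I,H)$. So if $I\in\mathcal F$, then under these assumptions MD-NL is asymptotically at least as good as every such estimator, at every $H$. This comparison includes R-NL.

The next result determines how large a linear family can be.

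**Theorem 4.** *Let $\mathcal L$ be a $k$-dimensional linear space of symmetric matrices containing $I$. Let $\mathcal F=\{\Psi\in\mathcal L:I/2\preceq\Psi\preceq2I\}$ and fix $\kappa\ge4$. There is an estimator $G$ with*

$$L(G,H)\le\inf_{\Psi\in\mathcal F}\rho(\Psi,H)+o_P(1),$$

*uniformly over all radii and all $H$ satisfying Assumption 1, if and only if $k=o(p^2)$. In that case MD-NL with a suitable bandwidth is such an estimator. The necessity already holds for Gaussian data.*

*Proof.* Suppose that $k=o(p^2)$. Choose $h\to0$ so slowly that $h^6n^2\ge k\log(1/h)+n\log n$. By a volume bound, $\mathcal F$ has a net of mesh $h^3/4$ in operator norm with at most $(C/h^3)^k$ points. Neighboring targets agree up to a factor $1\pm h^3/2$ in the Loewner order, so $\|\log\Sigma-\log\Sigma'\|\le h^3$. Step 1 of Lemma 5 now gives the conclusion of that lemma. The proofs of Theorems 1 and 2 need only this conclusion and $h^6\ge\log n/n$. This proves sufficiency.

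Conversely, suppose that $k\ge\delta p^2$ along a subsequence, with $\delta>0$. If $H\in\mathcal F$, the infimum is zero. It therefore suffices to rule out uniform consistency on $\mathcal F$.

Let $E$ be a standard Gaussian element of the traceless part of $\mathcal L$, for the Frobenius inner product. It is a conditional expectation of a standard Gaussian symmetric matrix, so $\mathbb E\|E\|\lesssim\sqrt p$. Draw independent copies and apply chi-squared concentration and Markov's inequality. This yields at least $e^{k/C}$ matrices $E_j$ with $\|E_j\|\lesssim\sqrt p$ and $k\le\|E_j-E_l\|_F^2\le3k$ for $j\ne l$. For a small constant $\alpha$, the matrices $H_j=I+\alpha E_j/\sqrt n$ belong to $\mathcal F$, and the Kullback–Leibler divergences between the corresponding Gaussian samples are $\lesssim\alpha^2k$.

Fix $G$ and $j\ne l$. Put $\bar H_j=pH_j/\operatorname{tr}(G^{-1}H_j)$, and define $\bar H_l$ likewise. By AM–GM, $\det G\ge\det((\bar H_j+\bar H_l)/2)$. Let $e^{v_1},\dots,e^{v_p}$ be the eigenvalues of $H_j^{-1}H_l$. Then

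$$L(G,H_j)+L(G,H_l)\ge\min_u\frac2p\sum_{i\le p}\log\cosh\frac{v_i-u}2\gtrsim\min_\beta\frac{\|H_l-\beta H_j\|_F^2}p\gtrsim\frac{\|H_l-H_j\|_F^2}p\ge\frac{\alpha^2k}{np}.$$

The second step uses that the $v_i$ are bounded, and the third that both matrices have trace $p$. For small $\alpha$, Fano's inequality now shows that every estimator has loss $\gtrsim k/n^2$ with probability at least $1/4$ under some $H_j$. ∎

### 3.5 Covariance-Based and Correlation-Based Shrinkage

Finally, we characterize when a target gives consistency in models with few large eigenvalues.

**Proposition 1.** *Let $p/n\to c\in(0,\infty)\setminus\{1\}$ and $l=o(p)$. Suppose that the eigenvalues $\tau_{l+1},\dots,\tau_p$ of $\Psi^{-1}H$ lie in $[1/\kappa,\kappa]$, and let $v$ be their empirical variance. Then*

$$\frac vC-\frac{C(l+1)}p\le\rho(\Psi,H)\le Cv+\frac{C(l+1)}p .$$

*Proof.* Assumption 1 holds for the single target $\Psi$. For $c>1$, obtain $H_0$ by capping the $\tau_i$ at $\kappa$. We work on $\mathcal G_b$, since its complement contributes an exponentially small amount. There $S+I\asymp\Sigma\gtrsim I$. Let $\bar\tau$ be the mean of $\tau_{l+1},\dots,\tau_p$. Form $\Sigma'$ from $\Sigma$ by replacing its $l$ largest eigenvalues by $\bar\tau$, and let $S'=\Sigma'^{1/2}W\Sigma'^{1/2}$.

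For the upper bound, let $G$ have the eigenvectors of $S$, with eigenvalues $\lambda_i+1$ for $i\le l$ and $\bar\tau$ otherwise. Then $G^{-1/2}\Sigma G^{-1/2}\asymp I$, and this matrix differs from $\Sigma'/\bar\tau$ by a matrix of rank $O(l)$. So $L^*\le L(G,\Sigma)\lesssim v+l/p$.

For the lower bound, note that $\Sigma^*$ is the average of $R\Sigma R^\top$ over orthogonal $R$ commuting with $S$. Thus $\Sigma^*\asymp S+I\asymp\Sigma$. Since $\operatorname{tr}(\Sigma^{*-1}\Sigma)=p$ and $\Sigma^*$ commutes with $S$,

$$pL^*\gtrsim\|\Sigma^{*-1}-\Sigma^{-1}\|_F^2\gtrsim\big\|[(S+I)^{-1},\Sigma^{-1}]\big\|_F^2\gtrsim\|[S',\Sigma']\|_F^2-Cl .$$

The last step changes bounded matrices by rank $O(l)$, and then uses that $S'+I$ and $\Sigma'$ are $\asymp I$. Finally,

$$\mathbb E\|[S',\Sigma']\|_F^2=\frac1n\sum_{i,j\le p}\tau_i'\tau_j'(\tau_i'-\tau_j')^2\asymp pv.\qquad∎$$

This proves the table in Section 2. In that example, let $\mathcal F$ be the diagonal matrices with entries in $[1/10,10]$. By (2) and chi-squared concentration, a scalar multiple of $\operatorname{diag}(\tilde S)$ converges to $\operatorname{diag}(H)$ uniformly in its entries. Theorem 1 then shows that the loss of $\hat H_\Psi$ stays bounded away from zero both for $\Psi=I$ and for the estimated variances. By Theorem 2, the loss of MD-NL tends to zero in probability.

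Similarly, let $\mathcal F$ be the matrices with tridiagonal inverse and eigenvalues in $[1/100,100]$. Each of the six dispersion matrices simulated by Hediger, Näf and Wolf (2022) is a member of this family plus a positive semidefinite matrix of rank at most one. With this one family, MD-NL is therefore consistent in the loss $L$ in all six designs, for every radial distribution and every $c\ne1$. In their autoregressive design with unit variances, the covariance and correlation targets coincide, and Proposition 1 shows that their oracle risk does not vanish.

## 4 Conclusion

The target of nonlinear shrinkage can be learned by minimizing the determinant of the resulting estimate. Under Assumption 1, optimizing over $o(p^2/\log p)$ parameters has no first-order cost in Kullback–Leibler loss, and neither do unknown elliptical radii. Structure and shrinkage thus need not be alternatives. With a well-conditioned family containing the identity, MD-NL is consistent when the structure is correct up to $o(p)$ factors, and asymptotically no worse than the nonlinear shrinkage oracle when it is wrong. The optimal remainder term, the case $c=1$, and the computational complexity of the global minimization are left open.
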